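# Opportunistic Scheduling by Carrier Sensing: A Sharp Transition for the Optimality of Common Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$ users with i.i.d. capacities who contend for a slot through $l$ mini-slots. Each user picks a mini-slot from its own capacity, the earliest user wins, and a tie wastes the slot. The standard schemes give all users the same thresholds. We bound the performance of every policy, including those that use identities, past observations and shared randomness.

For Gaussian capacities with fixed mean and variance $\sigma^2$, as $K\to\infty$, there is a sharp transition at $l\sim eK/(8\log K)$. Below it, common thresholds are *exactly* optimal. Above it, they are strictly suboptimal. For $K/\log K\ll l\ll K^2/\log K$, the largest possible gain over common thresholds is $(3\sqrt2+o(1))\,\sigma(\log K)^{3/2}/K^2$, and an explicit staggered scheme attains it. For $1\ll l\ll K^2/\log K$, the smallest possible gap to centralized scheduling is $(2+o(1))\,\sigma\sqrt{2\log K}/l$. The results extend to a class of distributions that includes Shannon rates under Rayleigh fading with one transmit antenna.

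## 1 Introduction

Suppose that many users share a fading channel and that each knows only its own capacity. A central scheduler would serve the strongest one. Carrier sensing offers a cheap substitute: stronger users start earlier, and the others withdraw when they hear a transmission. Since sensing has a finite resolution, two users may start in the same mini-slot and collide.

Kampeas, Cohen and Gurewitz [1, Section 6] analyze such a scheme for Gaussian capacities. About $\log K$ users pass a threshold and are sorted into $l$ equiprobable bins, one per mini-slot. The resulting capacity approaches that of the central scheduler. We ask how far this scheme can be improved with the same number of mini-slots.

Besides moving the bins, one can give different bins to different users, even if the users are statistically identical. Users who never share a mini-slot never collide, and once $l\ge K$ collisions can be eliminated altogether. The price is that a weaker user sometimes starts before a stronger one. A converse has to weigh these two effects over all policies.

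### 1.1 Related Work

Multi-user diversity goes back to Knopp and Humblet [2]. Distributed threshold access was developed by Qin and Berry [3], and Yu and Giannakis [4] proved that binary transmission rules maximize throughput in homogeneous channel-aware ALOHA. Channel-dependent timers appear in [5, 6].

The closest work is that of Shah, Mehta and Yim [7]. They find the common timer rule that maximizes the probability of selecting the best user. For many users, their recursion gives a failure probability asymptotic to $2/l$. Tay, Jamieson and Balakrishnan [8] solve the corresponding problem for contention that ignores the channel. Both optimize a single rule used by everybody, so neither bounds policies that use identities.

This restriction is not harmless in related problems. Blumrosen, Nisan and Segal [9] show that interleaved thresholds beat common ones in auctions with few bid levels. Ren et al. [10] use different quantizers at identical users to compute an argmax. In both models a center breaks ties, so there are no collisions. In the other direction, identical rules are asymptotically optimal in decentralized binary detection [11], and Schur concavity gives sufficient conditions for equal feedback thresholds in opportunistic beamforming [12].

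We take the idea of staggering from [9, 10]. The change of variable in Section 3 and the cubic cost of a bin in Section 6 are standard devices of high-resolution quantization [13]. To our knowledge, the range of $l$ in which common timers are optimal among all policies has not been determined before.

### 1.2 Main Contribution

For i.i.d. Gaussian capacities and $K\to\infty$, we prove the following.

1. **An exact converse with a sharp range** (Theorem 1). If $l\le(e/8-\varepsilon)K/\log K$ and $K$ is large, no policy beats the best common thresholds by any amount. If $l\ge(e/8+\varepsilon)K/\log K$ and $K$ is large, some policy does.
2. **The value of identities** (Theorem 2). The gain over common thresholds is $O((\log K)^{3/2}/K^2)$ for every $l$. For $K/\log K\ll l\ll K^2/\log K$, we find its leading constant and a scheme attaining it.
3. **The optimal gap** (Corollary 1). For $1\ll l\ll K^2/\log K$, the best policy loses $(2+o(1))\sigma\sqrt{2\log K}/l$. With the $\lceil\log K\rceil^2$ mini-slots used in [1], the gap of that scheme can be divided by $(\frac14+o(1))\log K$, and by no more.

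The proof of the exact converse has three steps. We first show that identities can gain very little. This forces any policy that beats common thresholds into a small region. On that region, once the average thresholds are fixed, the capacity is a sum of copies of one concave function, and Jensen's inequality applies.

Section 2 gives the model and an exact formula for the gap. Sections 3 and 4 treat common and user-dependent thresholds. Section 5 proves the transition, and Section 6 computes the gain beyond it. Section 7 concludes.

## 2 Preliminaries

User $i$ observes its capacity $X_i\ge0$ and picks $\tau_i\in\{1,\dots,l,\infty\}$. The $X_i$ are i.i.d. The choice may depend on $i$, on $X_i$, and on any randomness independent of the current capacities. This covers private coins, shared coins and, on a memoryless channel, the entire past.

If $\tau_i$ is finite and smaller than all other choices, the slot delivers $X_i$. If there is no such user, it delivers nothing. Thus there is no capture, collision detection or other signalling. The contention window has fixed length, and we do not charge for it.

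Let $R^{\rm opt}$ be the largest expected capacity of any policy, and let $M_K=\mathbb E\max_iX_i$. Unless stated otherwise, limits are taken as $K\to\infty$ with $l=l(K)$ and the distribution fixed. The positive constants $c,C$ depend only on the distribution and may change from line to line. Logarithms are natural.

### 2.1 Capacity Distribution

Write $X_i=v(E_i)$, where the $E_i$ are i.i.d. unit exponentials and $v$ is nonincreasing. Using a private coin at atoms, user $i$ may be assumed to know $E_i$. Throughout, we assume:

**(A)** The function $v$ is continuous, $v(0+)=\infty$, and $v$ is continuously differentiable near $0$. The function $\alpha(y)=-yv'(y)$ is positive and slowly varying at $0$, and $\alpha(y)/v(y)=O(1/\log(1/y))$.

Define
$$\lambda(y)=\frac{v(y)}{\alpha(y)},\qquad g(y)=y\lambda(y)=\frac{v(y)}{|v'(y)|},$$
$$b=v(1/K),\qquad L=\lambda(1/K),\qquad N=\frac KL,\qquad u(s)=\frac{v(s/K)}{b},\qquad U(s)=\int_0^su .$$
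The scale of the transition will be $N$. Appendix A checks (A) for the two examples below and proves Claim 1.

| Capacity | $b\sim$ | $N\sim$ |
|---|---|---|
| $\mathcal N(\mu,\sigma^2)$, negative values replaced by $0$ | $\sigma\sqrt{2\log K}$ | $K/(2\log K)$ |
| $\log(1+P\lVert\mathbf h\rVert^2)$, $\mathbf h$ an i.i.d. Rayleigh vector | $\log\log K$ | $K/(\log K\log\log K)$ |

**Claim 1.** *We have $b\to\infty$, $L\to\infty$, $L=K^{o(1)}$ and $M_K=b\int_0^\infty u(s)e^{-s}ds\sim b$. Moreover, for large $K$:*

*(a) $u(s)\to1$ and $Ls|u'(s)|\to1$ uniformly on compact subsets of $(0,\infty)$, and $Ng(s/K)\to s$ uniformly on bounded subsets.*

*(b) $u(s)\le Cs^{-1/4}$ on $(0,1]$, $u\le1$ on $[1,\infty)$, and $u\le C$ on $[K^{-10},\infty)$. Hence $U(s)\le C+s$ and $U(K^{-10})=O(K^{-7})$.*

*(c) On $(0,\sqrt K]$ we have $u\ge c$, $\;|u'(s)|\ge c/(L(1+s)^2)$ and $Ng(s/K)\le C(1+s)^2$.*

*(d) As $y\to0$, we have $\int_0^yv\sim yv(y)$, $\;v(y/4)\sim v(y)$, $\;v(y/4)-v(y/2)\sim\alpha(y)\log2$, $\;\lambda(y)\to\infty$ and $y\lambda(y)^3\to0$. Each of $g$ and $gv$ is asymptotic to its supremum over $(0,y]$.*

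### 2.2 Threshold Policies

Condition on all auxiliary randomness. Replace the rule of user $i$ by the rule that is nondecreasing in $E_i$ and gives $\tau_i$ the same law. The other users' rates do not change. The rate of user $i$ does not decrease, by the rearrangement inequality, because earlier mini-slots are at least as likely to win.

It therefore suffices to consider *threshold policies* $x=(x_{ij})$, with $0=x_{i0}\le x_{i1}\le\dots\le x_{il}$. User $i$ picks mini-slot $j$ when $KE_i$ lies in the *bin* $I_{ij}=(x_{i,j-1},x_{ij}]$. By continuity, we may take all thresholds finite when bounding $R^{\rm opt}$.

The *grid* $Y$ of a policy consists of its average thresholds:
$$Y_j=\frac1K\sum_ix_{ij},\qquad Y_{l+1}=\infty,\qquad\beta_j=Y_j-Y_{j-1}.$$
The interval between $Y_{j-1}$ and $Y_j$ is *cell* $j$. The users other than $i$ are silent through mini-slot $j$ with probability $e^{-Y_j+x_{ij}/K}$. So the expected capacity is
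$$R(x)=\frac bK\sum_{i=1}^K\sum_{j=1}^le^{-Y_j}\int_{I_{ij}}u(t)\,e^{(x_{ij}-t)/K}dt. \tag{1}$$

A policy is *common* if $x_{ij}=Y_j$ for all $i,j$. Let $R^{\rm com}$ be the largest capacity of a common policy. It is attained by compactness. The maximizer can be taken finite, since a mini-slot in which all users surely transmit delivers nothing.

**Claim 2.** *Let $\pi_k=e^{-Y_k}-e^{-Y_{k+1}}$. Then*
$$M_K-R(x)=b\,(\Lambda+\Pi-B), \tag{2}$$
*where the following three quantities are nonnegative:*
$$\Lambda=\Lambda(Y)=\sum_{j=1}^{l+1}f_j,\qquad f_j=\int_{Y_{j-1}}^{Y_j}u(t)\,(e^{-t}-e^{-Y_j})\,dt,$$
$$\Pi=\frac1K\sum_i\sum_{k=1}^l\pi_k\int_{Y_k}^{x_{ik}}\big(u(Y_k)-u(t)\big)\,dt,$$
$$B=\frac1K\sum_i\sum_{j=1}^le^{-Y_j}\int_{I_{ij}}u(t)\big(e^{(x_{ij}-t)/K}-1\big)\,dt .$$
*Terms of $\Pi$ with $Y_k=0$ are zero.*

*Proof.* Summation by parts gives $R/b-B=\frac1K\sum_{i,k}\pi_kU(x_{ik})$ and $M_K/b-\Lambda=\sum_k\pi_kU(Y_k)$. Subtract, and use $\sum_i(x_{ik}-Y_k)=0$. Each term of $\Pi$ is nonnegative because $u$ is nonincreasing. ∎

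The term $\Lambda$ is the loss under a Poisson approximation of the kind used in [1], and it depends only on the grid. The *penalty* $\Pi$ is the cost of unequal thresholds. The *bonus* $B$ accounts for the fact that a user cannot collide with itself.

## 3 Common Thresholds

Let $\Lambda^*$ be the minimum of $\Lambda$ over grids of $l$ points. The following is the counterpart, for expected capacity, of the $2/l$ law implied by [7].

**Proposition 1.** *We have*
$$(1-1/K)\,b\Lambda^*\le M_K-R^{\rm com}\le b\Lambda^*. \tag{3}$$
*Also $\Lambda^*\le C/l$, and $\Lambda^*\sim2/l$ if $l\to\infty$.*

We prove this first, and then describe the grids that come close to $\Lambda^*$. Put $q_j=e^{-Y_j/2}$, and call $h_j=q_{j-1}-q_j$ the *size* of cell $j$. The $l+1$ sizes sum to $1$.

### 3.1 The Optimal Grid

*Proof of Proposition 1.* A common policy has $\Pi=0$. It also has $B\le\Lambda/K$, since $e^{z/K}-1\le(e^z-1)/K$. This gives (3).

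Fix $J=[\eta,1/\eta]$. A cell that meets $J$ and has length bounded below has $f_j$ bounded below. Hence, if $\Lambda=o(1)$, all cells meeting $J$ have length $o(1)$. By Claim 1(a), uniformly over these cells,
$$f_j=(\tfrac12+o(1))\,e^{-Y_j}\beta_j^2=(2+o(1))\,h_j^2. \tag{4}$$
Their sizes sum to at least $1-\eta'$, where $\eta'\to0$ as $\eta\to0$. For $l\to\infty$, Cauchy–Schwarz now gives $\liminf l\Lambda^*\ge2$.

For the upper bound, take all sizes equal to $h=1/(l+1)$. For $j\le l$ we have $q_{j-1}\le2q_j$, so
$$f_j\le2hq_{j-1}\int_{Y_{j-1}}^{Y_j}u\le4h\int_{Y_{j-1}}^{Y_j}u(t)e^{-t/2}dt.$$
Also $f_{l+1}\le h^2$. By Claim 1(b), $\Lambda^*\le C/l$. If $l\to\infty$, use (4) for the cells meeting $J$ and these bounds for the others. Letting $\eta\to0$ gives $\limsup l\Lambda^*\le2$. ∎

**Claim 3.** *Suppose $l\to\infty$ and $\Lambda(Y)\le(2+o(1))/l$. Fix an integer $m$ and a compact interval $J_0\subset(0,\infty)$ of positive length. Then $J_0$ contains $m$ consecutive cells with $lh_j=1+o(1)$.*

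*Proof.* Take $J\supset J_0$ as above. Summing over the cells that meet $J$ and using (4),
$$\sum(lh_j-1)^2\le(1+o(1))l-2(1-\eta')l+l+1=2\eta'l+o(l).$$
Since $\eta$ is arbitrary, the sum over the cells inside $J_0$ is $o(l)$. These cells have total size bounded below, so their number is of order $l$. Split them into consecutive blocks of $m$. Some block has $\sum(lh_j-1)^2=o(1)$. ∎

### 3.2 Rigidity of Near-Optimal Grids

An exact converse needs control of every cell, and not just of most cells.

**Claim 4.** *Suppose $l\le K$ and $\Lambda(Y)\le\Lambda^*+o(l^{-2})$. Then, uniformly in $j\le l$,*
$$Y_l\le2\log l+C,\qquad\beta_j\le C,\qquad c\,e^{Y_j/2}/l\le\beta_j\le C\,e^{Y_j/2}/l. \tag{5}$$
*If also $l\to\infty$, then uniformly for $Y_j$ in a fixed compact subset of $(0,\infty)$,*
$$\beta_j\ge(2-o(1))\,e^{Y_j/2}/l. \tag{6}$$

*Proof.* Inserting a point $t$ into a cell $(s,s')$ lowers $\Lambda$ by exactly $(e^{-t}-e^{-s'})\int_s^tu$. We have $q_j^2-q_{j+1}^2\le2q_jh_{j+1}$ and $\beta_j\le2h_j/q_j$. By Claim 1(b), deleting $Y_j$ therefore raises $\Lambda$ by at most $Ch_jh_{j+1}+O(K^{-7})$.

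After the deletion, some cell $(s,s')$ has size $h\ge h_{\max}\ge1/(l+1)$, where $h_{\max}$ is the largest original size. Let $q=e^{-s/2}$, and insert the point $t$ with $e^{-t/2}=q-h/2$. Then $t=O(\log K)$, $\;t-s\ge h/q$ and $e^{-t}-e^{-s'}\ge hq/4$. So the insertion lowers $\Lambda$ by at least $ch_{\max}^2$. Near-optimality gives
$$ch_{\max}^2\le Ch_jh_{j+1}+o(l^{-2})\qquad(1\le j\le l).$$
Thus all $l+1$ sizes lie between $c/l$ and $C/l$. Since $q_j\ge h_{l+1}$ and $\beta_j=2\log(1+h_j/q_j)$, we obtain (5).

If (6) fails, then along a subsequence $lh_j\to\theta<1$ with $Y_j$ in the compact set. Fix $m$ with $\theta<m/(m+1)$, and consider the $m+1$ cells starting with cell $j$. All of them have $lh\to\theta$. Otherwise, by (4), equalizing their sizes would lower $\Lambda$ by order $l^{-2}$.

Claim 3 provides a disjoint block of $m$ cells with $lh\to1$. Repartition the first block into $m$ cells of equal size, and the second into $m+1$. By (4), $\Lambda$ changes by
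$$\frac2{l^2}\Big(\frac{m+1}m\theta^2-\frac m{m+1}+o(1)\Big).$$
This is negative and of order $l^{-2}$, a contradiction. ∎

## 4 User-Dependent Thresholds

We now allow arbitrary policies.

**Proposition 2.** *For large $K$ and every $l$,*
$$R^{\rm opt}-R^{\rm com}\le Cb\Big(\frac1{lK}+\frac1{KN}\Big).$$

Together with Proposition 1, this determines the optimal gap.

**Corollary 1.** *If $l\to\infty$ and $l=o(KN)$, then $M_K-R^{\rm opt}=(2+o(1))\,b/l$.*

*Remark.* In [1], $k=\lceil\log K\rceil$ users pass the threshold on average and are placed in $l=k^2$ equiprobable bins, which we order strongest first. This gives $\beta_j\sim1/k$ for $j\le l$. By (4) and Claim 1(b), $\Lambda\sim1/(2k)$. So that scheme has gap asymptotic to $b/(2k)$, against the optimal $2b/k^2$.

To prove Proposition 2, we first remove overloaded mini-slots and then compare the bonus with the penalty, bin by bin.

### 4.1 Removing Overloaded Mini-Slots

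Let $T=10\log K$. For a constant $A\ge1$ chosen below, call a policy *tame* if $Y_l\le T+A$ and $\beta_j\le A$ for all $j\le l$.

**Claim 5.** *For a suitable $A$ and large $K$, every threshold policy $x$ has a tame replacement $x'$ such that either $R(x')\ge R(x)$, or both $Y'_l>T$ and $R(x')\ge R(x)-2bK^{-10}$.*

*Proof.* Let $j\le l$ be the first index with $Y_{j-1}>T$ or $\beta_j>A$. If there is none, $x$ is tame. Mini-slot $j$ is reached with probability $e^{-Y_{j-1}}$. Given this, the variables $KE_i-x_{i,j-1}$ are independent exponentials of mean $K$. The conditional expected capacity is thus at most $M_K\le2b$.

If $Y_{j-1}>T$, empty all bins from mini-slot $j$ on. This gives the second alternative.

Otherwise $\beta=\beta_j>A$. Let $w_i=|I_{ij}|$. At most one user has $w_i>K\beta/2$, and its conditional contribution in mini-slot $j$ is at most $\mathbb EX_1=o(b)$. The other users contribute at most $be^{-\beta/2}\frac1K\sum_iU(w_i)\le be^{-\beta/2}(C+\beta)$. Later mini-slots contribute at most $2be^{-\beta}$.

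At least $K/2$ users have $x_{i,j-1}\le2T$. Give each of them a bin of length $1$ in mini-slot $j$, and empty all other bins from $j$ on. The new policy is tame, and its conditional capacity is at least $b\,u(2T+1)/(2e)\ge cb$. For large $A$ this is an improvement. ∎

### 4.2 Bonus Versus Penalty

**Claim 6.** *For large $K$, every tame policy satisfies*
$$B\le\frac\Pi2+C\Big(\frac\Lambda K+\frac1{KN}\Big).$$

*Proof.* We first distribute the penalty among the bins. Let $s^-$ be the largest grid point not exceeding $s$, and set $u(0)=\infty$. For $t\in I_{ij}$, we have $t\le x_{ik}$ exactly when $k\ge j$. Exchanging sums and integrals gives $\Pi\ge\sum_{i,j}\Pi_{ij}$, where $\Pi_{ij}=\frac1K\int_{I_{ij}}\varphi_j$ and
$$\varphi_j(t)=\int_{Y_j}^\infty e^{-s}\big(u(s^-)-u(t)\big)_+ds+\int_0^{Y_j}e^{-s}\big(u(t)-u(s^-)\big)_+ds. \tag{7}$$

Every bin has length at most $AK$. So the range $t\le K^{-10}$ contributes $O(K^{-7})$ to $B$, and we discard it. Let $B_{ij}$ be the remaining contribution of the bin $I_{ij}=(p,p+w]$. Then
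$$B_{ij}\le CK^{-2}e^{-Y_j}\,w\min\{w,U(w)\}. \tag{8}$$

Call the bin *short* if $w\le D(1+Y_j)^2/N$, where $D$ is a large constant, and *long* otherwise. The bins of mini-slot $j$ have total length $K\beta_j$. Hence
$$\sum_{i:\ I_{ij}\text{ short}}B_{ij}\le\frac{CD}{KN}\,e^{-Y_j/2}\beta_j. \tag{9}$$
Since $\sum_{j\le l}e^{-Y_j/2}\beta_j\le2$, the short bins contribute $O(1/(KN))$. For long bins there are four cases.

*Case 1: $w\ge\sqrt K$.* In (7), keep only $s\in[Y_j,Y_j+1]$ and $t$ in the upper half of the bin. This gives $\Pi_{ij}\ge cK^{-1}e^{-Y_j}w\,(u(2T)-u(w/2))$. With $y=w/K\le A$,
$$\frac{B_{ij}}{\Pi_{ij}}\le\frac{C\int_0^yv}{v(2T/K)-v(y/2)}.$$
The denominator is at least $v(y/4)-v(y/2)$. By Claim 1(d), the ratio is at most $Cg(y)\le\frac12$ when $y$ is below a small constant. For the remaining $y$, the numerator is bounded and the denominator tends to infinity. Thus $B_{ij}\le\Pi_{ij}/2$.

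*Case 2: $w<\sqrt K$ and $p+w/2\ge Y_j$.* Let $r=\min\{w,1\}/8$. Keep $s\in[Y_j,Y_j+r]$ and $t$ in the top quarter of the bin, where $t\ge Y_j+2r$. By Claim 1(c),
$$\Pi_{ij}\ge\frac{c\,e^{-Y_j}\,w\min\{w,1\}^2}{KL(1+Y_j)^2}. \tag{10}$$
By (8), the ratio $B_{ij}/\Pi_{ij}$ is at most $C/D$ if $w\le1$. If $w>1$, it is at most $C\sqrt K\,T^2/N=o(1)$. Fix $D$ so that $B_{ij}\le\Pi_{ij}/2$ whenever (10) holds in this case or the next.

*Case 3: $w<\sqrt K$, $\;p+w/2<Y_j$, and $[p+w/8,\,p+w/4]$ contains a grid point.* Keep $t\le p+w/16$ and $s\in[p+w/4,\,p+w/2]$ in the second integral of (7). Then $s^-\ge p+w/8$ and $e^{-s}\ge e^{-Y_j}$. Claim 1(c) again gives (10).

*Case 4: as in Case 3, but with no such grid point.* Then $[p+w/8,\,p+w/4]$ lies in one cell $k\le j$. Assign the bin to that cell. The bins of one user are disjoint, so those assigned to cell $k$ have total length at most $8\beta_k$. By (8), all bins in this case together contribute at most $CK^{-1}\sum_{k\le l}e^{-Y_k}\beta_k^2$. Since $u\ge c$ on $(0,Y_l]$,
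$$\sum_{k\le l}e^{-Y_k}\beta_k^2\le C\Lambda. \tag{11}$$

The four cases give
$$\sum_{\rm long}B_{ij}\le\frac12\sum_{\rm long}\Pi_{ij}+\frac{C\Lambda}K. \tag{12}$$
Adding (9) proves the claim. ∎

By (2) and Claim 6, every tame policy satisfies
$$\frac{M_K-R}b\ge\Big(1-\frac CK\Big)\Lambda+\frac\Pi2-\frac C{KN}. \tag{13}$$
Proposition 2 follows from (13), Claim 5 and Proposition 1.

## 5 Exact Optimality of Common Thresholds

Our main result locates the point at which identities start to help.

**Theorem 1.** *Assume (A) and fix $\varepsilon>0$. For all sufficiently large $K$:*

*(i) if $l\le(e/4-\varepsilon)N$, then $R^{\rm opt}=R^{\rm com}$;*

*(ii) if $l\ge(e/4+\varepsilon)N$, then $R^{\rm opt}>R^{\rm com}$.*

*For Gaussian capacities, $eN/4\sim eK/(8\log K)$.*

Both parts rest on the fact that fixing the grid decouples the users. For a fixed grid $Y$ and $0=y_0\le y_1\le\dots\le y_l$, define
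$$H(y)=\sum_{j=1}^le^{-Y_j}G_j,\qquad G_j=e^{y_j}\int_{y_{j-1}}^{y_j}v(t)e^{-t}dt.$$
Write $x_i=(x_{i1},\dots,x_{il})$. By (1), every policy with grid $Y$ has
$$R(x)=\sum_{i=1}^KH(x_i/K). \tag{14}$$

Let $v_j=v(y_j)$ and $v'_j=v'(y_j)$. Put $\kappa_j=e^{y_{j+1}-y_j-\beta_{j+1}}$ for $j<l$, and $\kappa_l=0$. Then $\partial H/\partial y_j=e^{-Y_j}(G_j+v_j-\kappa_jv_j)$. The second derivative of $H$ in direction $\psi$ is therefore
$$Q(\psi)=\sum_{j=1}^le^{-Y_j}\Big\{\big[G_j+(1+\kappa_j)v_j-(1-\kappa_j)|v'_j|\big]\psi_j^2-2\kappa_jv_j\psi_j\psi_{j+1}\Big\}. \tag{15}$$
This holds whenever the coordinates being varied are positive and small.

### 5.1 Locating the Thresholds

Suppose (i) fails along a sequence $K\to\infty$. Pass to a subsequence with $l/N\to\nu<e/4$. Take a policy with $R>R^{\rm com}$, and let $x$ be its tame replacement. Since $l\le N$, Proposition 1 and (13) give
$$(\Lambda-\Lambda^*)+\Pi\le\frac C{lK}=o(l^{-2}). \tag{16}$$
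So Claim 4 applies. In particular $Y_l<T$, and by Claim 5 we still have $R(x)>R^{\rm com}$.

**Claim 7.** *For this policy, let $z_j=\max_ix_{ij}$. Then $z_l/K\to0$ and*
$$\limsup_{K\to\infty}\ \max_{j\le l}\ \frac{g(z_j/K)}{1-e^{-\beta_j}}\le\frac\nu e<\frac14 .$$

*Proof.* Keep in $\Pi$ only a user attaining $z_j$. For $Y_j<s<z_j$, this gives
$$\Pi\ge\frac{e^{-Y_j}-e^{-s}}K\int_s^{z_j}\big(u(s)-u(t)\big)\,dt. \tag{17}$$
By (5), we have $1-e^{-\beta_j}\ge c\beta_j$ and $l^{-2}\le Ce^{-Y_j}\beta_j^2$. All estimates below are uniform in $j$.

First suppose $z_j\ge8(Y_j+1)$. Put $y=z_j/K$ and $s=Y_j+1$. Restrict (17) to $t\ge z_j/2$, and use $u(s)\ge c$ and (16). We obtain
$$y\Big(1-\frac{v(y/2)}{v(s/K)}\Big)=o(\beta_j^2).$$
Since $v(s/K)\to\infty$ and $\beta_j\le C$, this forces $y\to0$. The bracket is then at least $1-v(y/2)/v(y/4)\ge c/\lambda(y)$. By Claim 1(d), $g(y)^2\le y/\lambda(y)=o(\beta_j^2)$. So the ratio in the claim is $o(1)$.

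Now suppose $z_j<8(Y_j+1)$. Then $z_j/K\to0$. By Claim 1(c) and (5), the ratio is at most
$$C\,(l/N)\,(1+Y_j)^2e^{-Y_j/2}. \tag{18}$$
This finishes the proof if $\nu=0$.

Let $\nu>0$ and fix a small $\eta$. For $Y_j>1/\eta$, the bound (18) is at most $C\eta$. For $Y_j\le1/\eta$ we claim that $z_j\le Y_j+o(1)$. Indeed, suppose $z_j\ge Y_j+2\delta$ for a fixed $\delta>0$. Then (17) with $s=Y_j+\delta$ bounds $\Pi$ below by a constant multiple of $1/(KL)$. But (16) gives $\Pi=O(L/K^2)=o(1/(KL))$.

Hence $Ng(z_j/K)\le Y_j+o(1)$, by Claim 1(a). For $Y_j<\eta$, (5) bounds the ratio by $C\eta+o(1)$. For $\eta\le Y_j\le1/\eta$, (6) bounds it by
$$\frac\nu2\,Y_je^{-Y_j/2}+o(1)\le\frac\nu e+o(1).$$
Let $\eta\to0$. ∎

### 5.2 Concavity Below the Transition

**Claim 8.** *For the same policy and large $K$, the function $H$ is concave on*
$$\Omega=\{0\le y_1\le\dots\le y_l:\ y_j\le z_j/K\text{ for all }j\}.$$

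*Proof.* By continuity it suffices to consider points with $y_1>0$. All coordinates tend to zero uniformly on $\Omega$. So $G_j=o(v_j)$, $\;\kappa_j\le1+o(1)$, and $e^{-Y_j}\kappa_j=(1+o(1))e^{-Y_{j+1}}$. In (15), use
$$2v_j|\psi_j\psi_{j+1}|\le\frac{v_j^2}{v_{j+1}}\psi_j^2+v_{j+1}\psi_{j+1}^2.$$
This gives $Q(\psi)\le\sum_je^{-Y_j}|v'_j|\,\gamma_j\psi_j^2$, where $\gamma_l=(2+o(1))g(y_l)-1<0$ and, for $j<l$,
$$\gamma_j=(1+o(1))\,g(y_j)\Big(3+\frac{v_j}{v_{j+1}}\Big)-(1-\kappa_j).$$

By the last part of Claim 1(d), the first term is at most $(4+o(1))\,g(z_{j+1}/K)$. For the second, Claim 7 and $\lambda\to\infty$ give
$$y_{j+1}-y_j\le\frac{z_{j+1}}K=\frac{g(z_{j+1}/K)}{\lambda(z_{j+1}/K)}=o(1-e^{-\beta_{j+1}}).$$
Thus $1-\kappa_j=(1-o(1))(1-e^{-\beta_{j+1}})$. By Claim 7, every $\gamma_j$ is negative. ∎

All the vectors $x_i/K$ lie in $\Omega$, and their average is $Y/K$. By (14) and Jensen's inequality,
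$$R(x)\le K\,H(Y/K)\le R^{\rm com}.$$
This contradiction proves part (i).

### 5.3 Instability Above the Transition

Let $l\ge(e/4+\varepsilon)N$, and let $Y$ be the grid of a best common policy. Since $B\le\Lambda/K$ for common policies, $\Lambda(Y)\le\Lambda^*/(1-1/K)=(2+o(1))/l$.

Fix a small $\eta$ and a large $m$. By Claim 3, the interval $[2-\eta,2+\eta]$ contains $m+1$ consecutive cells with $\beta_j=(2+o(1))e^{Y_j/2}/l$. Put $\psi_j=(-1)^j$ at the $m$ grid points interior to this block, and $\psi_j=0$ elsewhere.

Give users 1 and 2 the thresholds $Y+tK\psi$ and $Y-tK\psi$, and leave the other users unchanged. For small $t$ this is a valid policy with the same grid. By (14), its capacity is $R^{\rm com}+t^2Q(\psi)+o(t^2)$ as $t\to0$, with $Q$ evaluated at $y=Y/K$.

Let $s$ be a point of the block. Throughout the block,
$$Y_j=s+o(1),\qquad v_j\sim b,\qquad|v'_j|\sim\frac{bN}s,\qquad1-\kappa_j\sim\frac{2e^{s/2}}l.$$
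Since $G_j\ge0$, (15) gives
$$Q(\psi)\ge be^{-s}\Big(4m-2-m\,\frac Nl\cdot\frac{2e^{s/2}}s-o(1)\Big).$$
At $s=2$ we have $2e^{s/2}/s=e$. Moreover, $eN/l\le e/(e/4+\varepsilon)<4$. So $Q(\psi)>0$ for small $\eta$, large $m$ and large $K$. This proves part (ii), and Theorem 1 follows. ∎

### 5.4 Equal Time Sharing of Non-Uniform Users

The equal time sharing rule of [1, Section 4.2] gives all users the same exceedance probability. Its analogue here gives them the same probability of choosing each mini-slot. For users who differ by a scale factor, Theorem 1 tells us when this is optimal.

**Corollary 2.** *Let user $i$ have capacity $\theta_iX_i$, with known $\theta_i>0$, and expected rate $R_i$. For large $K$, equal time sharing can maximize $\sum_i\log R_i$ over all policies if $l\le(e/4-\varepsilon)N$, and cannot if $l\ge(e/4+\varepsilon)N$.*

*Proof.* By the AM–GM inequality, $\sum_i\log(R_i/\theta_i)\le K\log(R^{\rm opt}/K)$. A shared random permutation of the roles in an optimal policy attains this bound. The best value under equal time sharing is $K\log(R^{\rm com}/K)$. ∎

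## 6 Staggered Thresholds

Beyond the transition, the leading term of the gain is independent of $l$ over a wide range.

**Theorem 2.** *Assume (A). For large $K$ and every $l$, we have $R^{\rm opt}-R^{\rm com}\le Cb/(KN)$. If $l/N\to\infty$, then*
$$R^{\rm opt}-R^{\rm com}\le\Big(\frac32+o(1)\Big)\frac b{KN},$$
*with equality if also $l=o(KN)$. For Gaussian capacities, $\frac32\,b/(KN)\sim3\sqrt2\,\sigma(\log K)^{3/2}/K^2$.*

The first assertion follows from Theorem 1(i) for $l\le N/2$, and from Proposition 2 for $l>N/2$. The next two claims prove the rest.

### 6.1 The Converse

Let $l/N\to\infty$. Take any policy with $R\ge R^{\rm com}$. By Proposition 1 and (13), its tame replacement has $N\Lambda\to0$. In view of (2) and (3), it suffices to show the following.

**Claim 9.** *Tame policies with $N\Lambda\to0$ satisfy $B-\Pi\le(\frac32+o(1))/(KN)$.*

*Proof.* We use the notation of Claim 6. By (12), the long bins contribute at most $o(1/(KN))$ to $B-\Pi$. Fix $J=[\eta,1/\eta]$. By (9) and $\beta_j\le A$, the short bins with $Y_j\notin J$ contribute at most $C\eta/(KN)$. The remaining bins have length at most $D_1/N$, where $D_1=D(1+1/\eta)^2$.

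Fix a large $W$, depending on $\eta$, and then a small $\delta$. Call cell $k$ *coarse* if $\beta_k>\delta/N$. Call an index $j$ with $Y_j\in J$ *irregular* if some coarse cell $k\le j$ has $Y_k\ge Y_j-W/N$. In that case cell $j$ lies in $[Y_{k-1},Y_k+W/N]$, an interval of length at most $(1+W/\delta)\beta_k$.

By (11), the coarse cells with $Y_k\le1/\eta$ have total length $O(N\Lambda)=o(1)$. So the irregular cells also have total length $o(1)$. By (9), their short bins contribute $o(1/(KN))$.

Now let $j$ be regular, and write $a=Y_j$. For $s\in[a-W/N,a)$ we have $s^-\ge s-\delta/N$, and $s^-\le s$ always. Hence (7) and Claim 1(a) give
$$\varphi_j(t)\ge(1-o(1))\frac{e^{-a}}{2La}\Big(\min\Big\{|t-a|,\frac WN\Big\}-\frac\delta N\Big)_+^2. \tag{19}$$

Consider a short bin of length $w=\omega/N$. If it is not contained in $[a-W/N,a+W/N]$, all its points are at distance at least $(W-D_1)/N$ from $a$. For large $W$, (8) and (19) then give $B_{ij}\le\Pi_{ij}$.

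Otherwise $u=1+o(1)$ on the bin, so $B_{ij}\le(\frac12+o(1))K^{-2}e^{-a}w^2$. On the bin, the square in (19) is at least $(t-a)^2-2W\delta/N^2$. Also $\int_{I_{ij}}(t-a)^2dt\ge w^3/12$. Therefore
$$B_{ij}-\Pi_{ij}\le\frac{e^{-a}w}{K^2N}\Big(\frac\omega2-\frac{\omega^2}{24a}+\frac{W\delta}\eta+o(1)\Big).$$
The maximum of $\omega/2-\omega^2/(24a)$ is $3a/2$, attained at $\omega=6a$.

Sum over $i$, using $\sum_i|I_{ij}|=K\beta_j$, and then over the regular $j$, which have $\beta_j\le\delta/N$. We obtain
$$KN(B-\Pi)\le\frac32\int_0^\infty se^{-s}ds+\frac{W\delta}\eta+C\eta+o(1).$$
Let $\delta\to0$ and then $\eta\to0$. ∎

### 6.2 The Construction

The proof above asks for bins of length about $6s/N$, centered at the grid point $s$ at which they are used. We obtain them by letting the users advance in turns.

**Claim 10.** *If $l/N\to\infty$ and $l=o(KN)$, then $R^{\rm opt}-R^{\rm com}\ge(\frac32-o(1))\,b/(KN)$.*

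*Proof.* Let $\zeta$ be the continuous $1$-periodic function of mean zero that has slope $K-1$ on $[0,1/K]$ and slope $-1$ on $[1/K,1]$. The sum $\sum_{i=1}^K\zeta(z+i/K)$ has zero slope and zero mean, so it vanishes. Also $\frac1K\sum_i\zeta(z+i/K)^2\to\frac1{12}$, uniformly in $z$.

Fix a smooth $\chi\ge0$ with compact support in $(0,\infty)$ and $\max\chi<1$. Put $I_\chi=\int se^{-s}\chi(s)^2ds$, and define
$$\xi_i(s)=s+\frac{6s\chi(s)}N\;\zeta\Big(\frac N6\log s+\frac iK\Big),\qquad\xi_i(0)=0.$$
For large $K$, the derivative $\xi_i'=1+\chi\zeta'+O(1/N)$ is positive. Let $Y$ minimize $\Lambda$, and set $x_{ij}=\xi_i(Y_j)$. This is a threshold policy with grid $Y$. Its cells have length $o(1)$ on compact sets, as in Section 3.1.

By Claim 1(a), the penalty is
$$\Pi=\frac{1+o(1)}K\sum_{i,k}\pi_k\frac{(x_{ik}-Y_k)^2}{2LY_k}=\frac{\frac32I_\chi+o(1)}{KN}.$$

For the bonus, cut $(0,\infty)$ into *turns*, the intervals on which $\frac N6\log s\in[n/K,(n+1)/K]$ for an integer $n$. Consider the turns that meet the support of $\chi$. A turn at $s$ has length $\Delta\sim6s/(KN)$. During it, one user $i$ has $\zeta'=K-1$, and its $\xi_i$ increases by $(6s\chi(s)+o(1))/N$.

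At most $l$ turns have a grid point in their interior. Their total length is $O(l/(KN))=o(1)$. Each other turn lies in a single cell $j\le l$, with $Y_j=s+o(1)$, and its image under $\xi_i$ lies in the closure of $I_{ij}$. The integral over this image contributes to $B$ at least
$$\frac{e^{-s}}{2K^2}\cdot\frac{36s^2\chi(s)^2-o(1)}{N^2}=\frac\Delta{KN}\big(3se^{-s}\chi(s)^2-o(1)\big).$$
The images belonging to one user do not overlap. Summing over the turns gives $B\ge(3I_\chi-o(1))/(KN)$.

By (2) and (3),
$$\frac{R(x)-R^{\rm com}}b\ge B-\Pi-\frac{\Lambda^*}K\ge\frac{\frac32I_\chi-o(1)}{KN},$$
since $\Lambda^*\le C/l=o(1/N)$. Finally, $I_\chi$ can be made arbitrarily close to $1$. ∎

Theorem 2 follows from Claims 9 and 10.

## 7 Conclusion

For many i.i.d. users satisfying (A), the design of a carrier sensing scheduler reduces exactly to the choice of common thresholds until $l$ reaches about $eN/4$. For Gaussian capacities this includes every polylogarithmic number of mini-slots, and in particular the setting of [1]. Beyond that point staggering helps, but it does not change the leading gap $2b/l$ as long as $l=o(KN)$. This holds even when there are many more mini-slots than users.

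The results are asymptotic in $K$, and we give no explicit value of $K$ from which they apply. We have not determined the size of the gain when $l/N$ tends to a constant above $e/4$. Capture, and users who differ by more than a scale factor, are not covered.

## Appendix A: Properties of the Capacity Distribution

A positive function $F$ is slowly varying at $0$ if $F(sy)/F(y)\to1$ as $y\to0$, for every $s>0$. For continuous such $F$ we use four standard facts [14, Sections 1.2 and 1.5].

- The convergence is uniform for $s$ in compact subsets of $(0,\infty)$.
- For every $\delta>0$ and all sufficiently small $y,y'$, we have $F(y)/F(y')\le2\max\{y/y',y'/y\}^\delta$ (Potter's bound).
- $\int_0^yF\sim yF(y)$ (Karamata's theorem).
- $\sup_{y'\le y}y'F(y')\sim yF(y)$.

*Proof of Claim 1.* By (A), $-y(\log v)'=\alpha/v\to0$. So $v$, $\lambda$ and $\lambda v$ are slowly varying, and $\lambda\to\infty$. The four facts give (d) and $L=K^{o(1)}$, using $v(y/4)-v(y/2)=\int_{y/4}^{y/2}\alpha(t)\,dt/t$. Next,
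$$Ls|u'(s)|=\frac{\alpha(s/K)}{\alpha(1/K)},\qquad Ng(s/K)=s\,\frac{\lambda(s/K)}{\lambda(1/K)}.$$
Uniform convergence and Potter's bound with $\delta=1/4$ give (a), the bound $u\le Cs^{-1/4}$, and the bounds on $u'$ and $g$ in (c). By (A),
$$\log\frac{u(K^{-10})}{u(\sqrt K)}\le\int_{K^{-11}}^{K^{-1/2}}\frac{C\,dy}{y\log(1/y)}=C\log22.$$
Since $u$ is nonincreasing and $u(1)=1$, the rest of (b) and (c) follows. Finally, $K\min_iE_i$ is a unit exponential, so $M_K=b\int_0^\infty u(s)e^{-s}ds$. The integral tends to $1$ by dominated convergence. ∎

*The two examples.* In the Gaussian case, $v(y)=\mu+\sigma z$ for small $y$, where $z=\Phi^{-1}(e^{-y})\sim\sqrt{2\log(1/y)}$. Then
$$\alpha(y)=\frac{\sigma ye^{-y}}{\Phi'(z)}\sim\frac{\sigma(1-\Phi(z))}{\Phi'(z)}\sim\frac\sigma z .$$
So (A) holds, with $L\sim2\log K$.

In the Rayleigh case, $\lVert\mathbf h\rVert^2$ has a Gamma distribution whose hazard rate tends to $1$. Its $e^{-y}$-quantile $z(y)$ satisfies $z\sim\log(1/y)$ and $-yz'\to1$. Hence $v\sim\log\log(1/y)$ and $\alpha\sim1/\log(1/y)$. So (A) holds, with $L\sim\log K\log\log K$.
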